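\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\I}{\mathcal I}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{Euler sampling of the F\"ollmer flow: Wasserstein discretization bounds without the dimension and without the exponential constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meng and Wang showed that $N$ Euler steps of the F\"ollmer flow sample a Gaussian tail target with Wasserstein error $O(\sqrt d/N)$. Their constant is exponential in the size of the non-Gaussian part of the target. We improve both factors for the same sampler and the same uniform grid.

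First, we replace $d$ by the Fisher information of the target relative to the base Gaussian, and we drop the Hessian bound on the perturbation. For log-Lipschitz perturbations of the base Gaussian, the error is therefore $O(1/N)$ in every dimension. Second, we prove discretization bounds of order $1/N$ in $\W_1$ and $1/\sqrt N$ in $\W_2$ whose constants are polynomial. Both exponents are optimal: any faster power of $N$ in $\W_2$ forces an exponential constant, already on the line. The results hold for all log-Lipschitz perturbations of smooth strongly log-concave measures.
\end{abstract}

\section{Introduction}
A flow-based generative model draws Gaussian noise and moves it along an ODE with a learned velocity field. The basic solver is the Euler method, and its cost is the number $N$ of steps. Meng and Wang~\cite[Theorem 3.15]{MW} analyzed this solver for the F\"ollmer flow and for targets
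\[
\nu(x)\propto\exp\big(-\tfrac12\langle x,A^{-1}x\rangle+u(x)\big),
\]
where $u$ has bounded first and second derivatives. For a standard Gaussian base and a velocity error $\epsilon$, their bound on the output law $\widetilde Q$ has the form
\begin{equation}\label{eq:MW}
\W_2(\nu,\widetilde Q)\le e^{B}\cdot O\big(\sqrt d/N+\epsilon\big).
\end{equation}
Here $B$ bounds the time integral of the Lipschitz constant of the learned velocity, and it grows like $\sup|\nabla u|^2$.

Two factors limit \eqref{eq:MW}. The factor $\sqrt d$ is charged even when the target is close to the base Gaussian. The factor $e^B$ makes the number of steps exponential in the squared distance between the modes of a mixture. It reflects a real instability, because nearby trajectories can end in different modes.

\textbf{We remove both factors from the discretization error.} The dimension is replaced by a relative Fisher information, by means of energy estimates for the acceleration of the flow. The exponential is removed by comparing densities during the unstable part of the flow, and comparing trajectories only on a short final interval.

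\subsection{Related work}
\underline{Lipschitz changes of variables.}
The F\"ollmer flow~\cite{Dai} is a time change of the heat flow transport of Kim and Milman~\cite{KM}. Mikulincer and Shenfeld~\cite{MS} observed that its Lipschitz constant is exponentially large for a mixture of two distant Gaussians. Brigati and Pedrotti~\cite{BP} treated log-Lipschitz perturbations of strongly log-concave measures. Our bound on the Jacobian of the velocity follows their argument, which rests on a coupling of Khudiakova, Maas and Pedrotti~\cite{KMP}. The evolution of Dirichlet energies of posterior expectations was studied by Klartag and Putterman~\cite{KP}. Our first two energy identities are of that type, and we need one more derivative.

\noindent\underline{Wasserstein bounds for the Euler method.}
Table~\ref{tab} lists the closest results. The Gaussian tail assumption comes from Wang and Wang~\cite{WW}. St\'ephanovitch~\cite{St} allows H\"older perturbations and nonsmooth convex parts, a larger class than that of our main theorems. He obtains $\sqrt d\log^2N/N$ on a geometric grid, with constants exponential in the perturbation. Koike~\cite{Ko} gives corresponding bounds for stochastic samplers. Gaussian examples~\cite{GNZ,Ko} show that $\sqrt d/N$ is the worst-case order for those samplers. Without assumptions on the target, the acceleration of the flow can be as large as $d^{5/4}$~\cite{GJ}.

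\noindent\underline{Other metrics and other samplers.}
Conforti, Durmus and Gentiloni Silveri~\cite{CDG} used relative Fisher information to bound the KL error of the reverse SDE. Their argument relies on Girsanov's theorem and does not apply to an ODE. For deterministic samplers, total variation bounds that depend on the ambient or intrinsic dimension appear in~\cite{LWCC,HHL,LHC}. From these works we take the idea of following a density ratio through the divergence of an error field. A Langevin corrector gives $\sqrt d$ dependence~\cite{CCL}. Collocation~\cite{GCS} and rejection sampling~\cite{CCDR} reach polylogarithmic dependence on the accuracy by changing the sampler. Our subject is the Euler sampler of \eqref{eq:MW}, for which such dependence is impossible.

\begin{table}[ht]
\caption{$\W_2$ discretization error of Euler-type ODE samplers with a standard Gaussian base. The third column gives the dependence on the nonconvex part of the target. $\I$ is defined in \eqref{eq:I}, and $\eta=(1+\sqrt\I)/N$.}\label{tab}
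\begin{center}
\begin{tabular}{llll}
\bf Target&\bf Error&\bf Constant&\bf Result\\\hline
smooth, strongly log-concave&$\widetilde O(\sqrt d/N)$&--&\cite{GZ}\\
smooth, weakly log-concave&$\widetilde O(\sqrt d/N)$&exponential&\cite{KITL}\\
Gaussian tail, bounded Hessian&$\sqrt d/N$&exponential&\cite{MW}\\
strongly convex + H\"older&$\sqrt d\log^2N/N$&exponential&\cite{St}\\
\textbf{convex tail} (Ass.~\ref{a:tail})&$\sqrt\I/N$&exponential&Theorem~\ref{t:main1}\\
\textbf{convex tail} (Ass.~\ref{a:tail})&$\sqrt\eta+\eta$&polynomial&Theorem~\ref{t:main2}
\end{tabular}
\end{center}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove \eqref{eq:MW} with $\I$ in place of $d$, under weaker assumptions (Theorems~\ref{t:general} and~\ref{t:main1}). For Gaussian tails, the dimension enters only through the mismatch between $A$ and the base covariance.
\item We prove discretization bounds with polynomial constants, again with $\I$ in place of $d$ (Theorem~\ref{t:main2}). The factor $e^B$ then multiplies only the learning error. This theorem needs the velocity error to be bounded, which for Gaussian tails can be enforced by clipping.
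\item We show that the order $\sqrt\I/N$ is attained, and that the exponents of $N$ in the polynomial bounds cannot be improved (Proposition~\ref{p:lower}).
\end{itemize}

\section{Flow-based Model}
\paragraph{F\"ollmer flow}
Let $C$ be symmetric positive definite and let $\gamma_C=\mathcal N(0,C)$. Let $X\sim\nu$ and $Z\sim\gamma_C$ be independent, and put $\sigma_t=\sqrt{1-t^2}$. For $0\le t<1$, let $p_t$ be the density of $tX+\sigma_tZ$. The conditional law of $X$ given $tX+\sigma_tZ=x$ is the \emph{posterior} $\nu_{t,x}$, with mean $m_t(x)$ and covariance $\Sigma_t(x)$. The F\"ollmer flow solves
\begin{equation}\label{eq:flow}
\dot X_t=V_t(X_t),\qquad X_0\sim\gamma_C,\qquad
V_t(x)=\frac{m_t(x)-tx}{\sigma_t^2}.
\end{equation}
For $t>0$, Tweedie's formula gives $V_t(x)=(x+C\nabla\log p_t(x))/t$, which is the velocity of~\cite{MW}.

\paragraph{Euler sampler}
Put $h=1/N$ and $t_n=nh$. Given learned fields $\widetilde V_n$, define
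\[
\widetilde T_n=\mathrm{id}+h\widetilde V_n,\qquad \widetilde Y_0=X_0,\qquad \widetilde Y_{n+1}=\widetilde T_n(\widetilde Y_n).
\]
The law of $\widetilde Y_N$ is $\widetilde Q$. For the exact velocity $\widetilde V_n=V_{t_n}$ we write $T_n$, $Y_n$ and $Q$, and we let $q_n$ be the law of $Y_n$.

\paragraph{General Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $|\cdot|_\HS$ for the Hilbert--Schmidt norm. For a random vector, $\|\zeta\|_2^2=\E|\zeta|^2$. For a random matrix we use $|\cdot|_\HS$ inside the expectation. $\W_r$ is the Euclidean Wasserstein distance, $\gamma=\gamma_I$, and measures are identified with their densities. The letters $c,c_1,c_2,\dots$ denote positive universal constants, and $c$ may change from line to line. Once the parameter $\kappa$ has been introduced, $x\lesssim y$ means $x\le c\kappa^cy$.

\section{Main results}
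We first bound the Euler error under a condition on posterior covariances. We then verify this condition for a class that contains the Gaussian tails, and state the convergence theorems for that class.

\subsection{Fisher information controls the Euler error}
\begin{assumption}[Fisher information]\label{a:fisher}
The target has a finite second moment and a weakly differentiable density, and
\begin{equation}\label{eq:I}
\I:=\E\big|X-\E X+C\nabla\log\nu(X)\big|^2<\infty.
\end{equation}
\end{assumption}
For $C=I$, this is the Fisher information of $\nu$ relative to $\mathcal N(\E X,I)$.

\begin{assumption}[Posterior covariance]\label{a:cov}
There are $K\ge1$ and $M\ge0$ such that, for all $0\le t<1$ and all $x$,
\[
\Sigma_t(x)\preceq\sigma_t^4\,\omega(t)\,C,\qquad \omega(t):=K\sigma_t^{-2}+M.
\]
\end{assumption}

\begin{lemma}[Well-posedness]\label{l:wp}
Under Assumptions~\ref{a:fisher} and~\ref{a:cov}, equation \eqref{eq:flow} has a unique solution on $[0,1)$, and $X_t\sim p_t$. As $t\to1$, $X_t$ converges in $L^2$ to some $X_1\sim\nu$.
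\end{lemma}
The proof is in Appendix~\ref{s:wp}. The truncation error of the Euler method is governed by the acceleration $a_t=\partial_tV_t+(\nabla V_t)V_t$, which we estimate in mean square.

\begin{theorem}[Regularity of the acceleration]\label{t:energy}
Under Assumptions~\ref{a:fisher} and~\ref{a:cov} with $C=I$,
\[
\int_0^1\left(\frac{\|a_t(X_t)\|_2^2}{\omega(t)}+\frac{\|\nabla a_t(X_t)\|_2^2}{\omega(t)^2}\right)dt\le15\,\I .
\]
\end{theorem}
The proof is in Appendix~\ref{s:energy}. Since $\omega$ is not integrable at $t=1$, adding the norms of the local errors would lose a factor $\sqrt{\log N}$. We add the errors first, a classical device in numerical analysis~\cite{Sp}, and their leading terms telescope.

\begin{proposition}[Accumulated truncation error]\label{p:quad}
Under Assumptions~\ref{a:fisher} and~\ref{a:cov},
\[
\varrho:=\max_{0\le i\le j\le N}\Big\|X_{t_j}-X_{t_i}-h\sum_{n=i}^{j-1}V_{t_n}(X_{t_n})\Big\|_2\le c\,(K+M)\frac{\sqrt\I}{N}.
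\]
\end{proposition}
The proof is in Appendix~\ref{s:quad}.

\begin{assumption}[Learned velocity]\label{a:learn}
For $0\le n<N$, the field $\widetilde V_n$ is $\beta_n$-Lipschitz and $\int|\widetilde V_n-V_{t_n}|^2p_{t_n}\le\epsilon^2$. We put $B=h\sum_n\beta_n$.
\end{assumption}
Assumptions 3.12 and 3.13 of~\cite{MW} imply this one, with $e^B$ at most the exponential factor in their theorem.

\begin{theorem}\label{t:general}
Under Assumptions~\ref{a:fisher}, \ref{a:cov} and~\ref{a:learn}, for every $N\ge1$,
\[
\W_2(\nu,\widetilde Q)\le\|X_1-\widetilde Y_N\|_2\le e^B\Big(c\,(K+M)\frac{\sqrt\I}{N}+\epsilon\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{s:general}.

\subsection{Analysis of the F\"ollmer flow under a convex tail assumption}
\begin{assumption}[Convex tail]\label{a:tail}
We have $\nu\propto e^{-U+u}$ with $U\in C^2(\R^d)$, and there are $\kappa\ge1$ and $L\ge0$ such that
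\[
\kappa^{-1}C^{-1}\preceq\nabla^2U\preceq\kappa C^{-1},\qquad |u(x)-u(y)|\le L\,|C^{-1/2}(x-y)|.
\]
\end{assumption}
The case $U(x)=\frac12\langle x,A^{-1}x\rangle$ contains the Gaussian tail assumption of~\cite{MW}. We do not require a bound on $\nabla^2u$, or that $A$ and $C$ commute. A superscript $\circ$ marks the objects built from the reference target $\nu^\circ\propto e^{-U}$ and its exact velocity.

\begin{proposition}[Regularity of the velocity field]\label{p:tail}
Assumption~\ref{a:tail} implies Assumptions~\ref{a:fisher} and~\ref{a:cov} with $K=2\kappa$ and $M=2\kappa^2L^2$. If $C=I$, then also:
\begin{enumerate}
\item[(i)] $|V_t-V_t^\circ|\le\kappa L$, $\ \|\nabla V_t^\circ\|\le\kappa$, and $\|\nabla V_t\|\le\kappa+\kappa^2L^2+2\kappa^{3/2}L/\sigma_t$.
\item[(ii)] $|\partial_z\nabla V_t|_\HS\le4\,\omega(t)^{3/2}|z|$ for every direction $z$.
\item[(iii)] The forward flow maps of $V^\circ$ are $\sqrt\kappa$-Lipschitz, and $\prod_{n=i}^{j-1}\Lip(T_n^\circ)\le\sqrt\kappa$ for $i\le j\le N$.
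\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{s:tail}. The next estimate has no exponential factor. The reason is that Hellinger distance is invariant under diffeomorphisms, so later steps do not amplify earlier errors.

\begin{proposition}[Density ratio along the Euler path]\label{p:hel}
Let Assumption~\ref{a:tail} hold with $C=I$. Let $m<N$ satisfy $h\,\omega(t_m)\le\frac12$, and put $\xi_n=\sqrt{p_{t_n}(Y_n)/q_n(Y_n)}$. Then, for a universal $c_1\ge1$,
\[
\Big(\int(\sqrt{p_{t_m}}-\sqrt{q_m})^2\Big)^{1/2}\le\Big\|\max_{n\le m}|\xi_n-1|\Big\|_2\le c_1\,\omega(t_m)\frac{\sqrt\I}{N}.
\]
\end{proposition}
The proof is in Appendix~\ref{s:hel}.

\subsection{Main convergence theorems}
\begin{theorem}[Removing the dimension]\label{t:main1}
Under Assumptions~\ref{a:learn} and~\ref{a:tail}, for every $N\ge1$,
\[
\W_2(\nu,\widetilde Q)\le e^B\Big(c\,(\kappa+\kappa^2L^2)\frac{\sqrt\I}{N}+\epsilon\Big).
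\]
We always have $\sqrt\I\le\kappa^{3/2}\sqrt{\Tr C}+2\kappa^2\|C\|^{1/2}L$. For a Gaussian tail $U(x)=\frac12\langle x,A^{-1}x\rangle$,
\begin{equation}\label{eq:IG}
\sqrt\I\le\big|(A-C)A^{-1/2}\big|_\HS+3\kappa\|C\|^{1/2}L.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{s:main1}. The first bound on $\I$ recovers the rate of~\cite[Theorem 3.15]{MW}. When $A=C$, as in their application to Bayesian inverse problems, \eqref{eq:IG} involves neither $d$ nor $\Tr C$.

For polynomial constants we take $C=I$, and we ask the learned field to obey bounds of the same shape as the exact one.

\begin{assumption}[Size of the learned velocity]\label{a:size}
There is $\ell\ge2\kappa^{3/2}(1+L)$ such that, for all $n<N$,
\[
\beta_n\le\ell^2+\ell/\sigma_{t_n},\qquad\sup_x|\widetilde V_n(x)-V_{t_n}(x)|\le\ell .
\]
\end{assumption}
By Proposition~\ref{p:tail}(i), the exact velocity satisfies this with $\ell=2\kappa^{3/2}(1+L)$. The uniform error is not required to be small.

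For a Gaussian tail the uniform bound can be enforced, because $V_t^\circ(x)=t(A-I)(t^2A+\sigma_t^2I)^{-1}x$ is explicit. Replace $\widetilde V_n$ by $V_{t_n}^\circ+\Pi(\widetilde V_n-V_{t_n}^\circ)$, where $\Pi$ projects onto the centered ball of radius $\kappa L$. By Proposition~\ref{p:tail}(i), the pointwise error does not increase and becomes at most $2\kappa L$. The constant $\beta_n$ grows by at most $2\kappa$. After this clipping, the hypotheses of~\cite{MW} imply Assumption~\ref{a:size}, with $\ell$ polynomial in their constants.

\begin{theorem}[Removing the exponential]\label{t:main2}
Let Assumptions~\ref{a:learn}, \ref{a:tail} and~\ref{a:size} hold with $C=I$, and put $\eta=(1+\sqrt\I)/N$. For every $N\ge1$,
\[
\W_1(\nu,\widetilde Q)\lesssim\ell^3\eta+e^B\epsilon,\qquad
\W_2(\nu,\widetilde Q)\lesssim\ell^2\sqrt\eta+\eta+e^B\epsilon .
\]
The hidden factors are polynomial in $\kappa$ and depend on nothing else.
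\end{theorem}
The proof is in Appendix~\ref{s:main2}. For general $C$, the theorem applies in the coordinates $C^{-1/2}x$. For $U=|x|^2/2$ we have $\kappa=1$ and $\I\le L^2$, and the two theorems give the following.

\begin{corollary}\label{c:complexity}
Let $\nu\propto e^u\gamma$ with $u$ an $L$-Lipschitz function, and let $0<\epsilon_0\le1$. In every dimension, the Euler sampler with exact velocity reaches error $\epsilon_0$ with
\[
N=O\Big(\frac{(1+L)^4}{\epsilon_0}\Big)\ \text{ in }\W_1,\qquad
N=O\Big(\min\Big\{\frac{(1+L)^5}{\epsilon_0^2},\frac{e^{c(1+L)^2}}{\epsilon_0}\Big\}\Big)\ \text{ in }\W_2 .
\]
\end{corollary}

\begin{proposition}[Lower bounds]\label{p:lower}
Take $C=I$ and the exact velocity.
\begin{enumerate}
\item[(i)] Let $1\le k\le d$ and $\nu=\mathcal N(0,2I_k\oplus I_{d-k})$. Then $\I=k/2$ and $\W_1(\nu,Q)\ge c\sqrt\I/N$ for all $N$.
\item[(ii)] Let $d=1$ and $\nu=\frac34\mathcal N(L,1)+\frac14\mathcal N(-L,1)$, with $L$ larger than a universal constant. Then $\nu\propto e^u\gamma$ with $|u'|\le L$ and $|u''|\le L^2$. For $L\le N\le e^{L^2/8}$,
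\[
\W_1(\nu,Q)\ge c\,\frac{L^2}{N},\qquad \W_2(\nu,Q)\ge c\,\frac{L^{3/2}}{\sqrt N}.
\]
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{s:lower}. In the range of (ii), the worst $\W_2$ error over the class of Corollary~\ref{c:complexity} therefore lies between the orders $L^{3/2}/\sqrt N$ and $L^{5/2}/\sqrt N$. Taking $N=\lfloor e^{L^2/8}\rfloor$ also shows that a bound $\W_2\le F(L)N^{-\theta}$ with $\frac12<\theta\le1$ requires $F(L)\ge c\,e^{(\theta-1/2)L^2/8}$. So neither the exponential in Theorem~\ref{t:main1} nor the square root in Theorem~\ref{t:main2} can be dropped.

\subsection{Convergence under a bounded-support assumption}
For data in a ball of radius $R=O(\sqrt d)$, the analysis in~\cite{MW} gives $\log N=O(d^3/\epsilon_0^4)$. Theorem~\ref{t:main2} gives a polynomial count for the same scheme. This agrees with the total variation theory for related schemes on other grids~\cite{LWCC}.

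\begin{corollary}\label{c:bounded}
Let $\mu$ be supported in $\{|x|\le R\}$, with $R\ge1$, and let $0<\epsilon_0\le1$. Put $\delta_0=\min\{\epsilon_0/(4R),\epsilon_0^2/(32d)\}$. The Euler method with exact velocity, $C=I$, and a uniform grid on $[0,1-\delta_0]$ reaches $\W_2$ distance $\epsilon_0$ from $\mu$ in at most $c\,(Rd/\epsilon_0)^c$ steps.
\end{corollary}
The proof is in Appendix~\ref{s:bounded}. Open questions are collected in Appendix~\ref{s:conclusion}.

\appendix
\section{Statements of Referenced Theorems}
In the first two statements, $\mu\propto e^{-F}$ is a probability measure on $\R^d$ with $F\in C^2$ and $\alpha I\preceq\nabla^2F\preceq\alpha'I$, where $\alpha>0$.

\begin{proposition}[Brascamp--Lieb~\cite{BL}; Cram\'er--Rao]\label{r:BL}
For $f\in C^1\cap L^2(\mu)$ we have $\Var_\mu f\le\alpha^{-1}\int|\nabla f|^2d\mu$. Moreover $I/\alpha'\preceq\Cov(\mu)\preceq I/\alpha$.
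\end{proposition}

\begin{proposition}[Khudiakova--Maas--Pedrotti~\cite{KMP}]\label{r:KMP}
If $u$ is $L$-Lipschitz, then $\mu$ and the probability measure proportional to $e^u\mu$ can be coupled so that the two points are almost surely at distance at most $L/\alpha$.
\end{proposition}

\begin{proposition}[Talagrand~\cite{Ta}]\label{r:T}
Every probability measure $\pi$ on $\R^d$ satisfies $\W_2(\pi,\gamma)^2\le2\,\mathrm{KL}(\pi\|\gamma)$.
\end{proposition}

\section{Proofs}
The substitution $x=C^{1/2}x'$ turns \eqref{eq:flow} into the flow with base $\gamma$, and it preserves Assumptions~\ref{a:cov} and~\ref{a:tail}. We therefore take $C=I$, except where general $C$ is mentioned. Write
\[
H=\nabla V,\qquad D=\partial_t+V\cdot\nabla,\qquad \dv_pb=\dv b+b\cdot\nabla\log p,\qquad g(y)=y+\nabla\log\nu(y).
\]
Then $\I=\E|g(X)-\E g(X)|^2$.

\subsection{Proof of Lemma~\ref{l:wp}}\label{s:wp}
The posterior is
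\[
\nu_{t,x}(dy)\propto\exp\Big(\frac{t\langle x,y\rangle}{\sigma_t^2}-\frac{t^2|y|^2}{2\sigma_t^2}\Big)\nu(dy).
\]
The gradient of its density integrates to zero, which gives the first identity below. Differentiating $m_t$ in $x$ gives the second:
\begin{equation}\label{eq:post}
V_t(x)=\int g\,d\nu_{t,x},\qquad H_t=t\big(\sigma_t^{-4}\Sigma_t-\sigma_t^{-2}I\big).
\end{equation}
Since $\nabla\log p_t=tV_t-x$ and $\omega\ge\sigma_t^{-2}$, we obtain
\begin{equation}\label{eq:H}
\|H_t\|\le t\,\omega(t),\qquad-\nabla^2\log p_t\preceq\sigma_t^{-2}I\preceq\omega(t)I .
\end{equation}

For $0<t<1$, every exponential tilt of $\nu_{t,x}$ is another posterior at time $t$. Hence the centered log-Laplace transform of $\nu_{t,x}$ is at most $(K+M)|\theta|^2/2$, and its central moments are bounded uniformly in $(t,x)$. Letting $t\to0$ at $x=0$ shows that $\nu$, and thus $p_t$, has all moments.

Derivatives of $V$ are polynomials in $x$ and in posterior moments, with coefficients smooth in $t$. So all derivatives of $V$ grow at most polynomially in $x$, and its spatial derivatives of positive order are bounded, locally uniformly in $t\in(0,1)$. These qualitative bounds justify all differentiations under the integral and integrations by parts below.

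By \eqref{eq:H} and $m_t(0)\to\E X$, the field $V$ is continuous on $[0,1)\times\R^d$ and Lipschitz in $x$, locally uniformly in $t$. Thus the flow exists and is unique. The field $V_t$ is the conditional expectation of $\frac d{dt}(tX+\sigma_tZ)$, so $\partial_tp_t+\dv(p_tV_t)=0$, and hence $X_t\sim p_t$. Finally, \eqref{eq:post} gives $\|V_t(X_t)\|_2\le\|g(X)\|_2$. Therefore $X_t$ converges in $L^2$, and its limit has law $\lim_{t\to1}p_t=\nu$.\qed

\subsection{Proof of Theorem~\ref{t:energy}}\label{s:energy}
Fix $\theta\in\R^d$. Put $\varphi=\langle\theta,V\rangle$ and $v=\Var\langle\theta,g(X)\rangle$, and define
\[
E_0=\Var_{p_t}\varphi,\quad E_1=\int|\nabla\varphi|^2p_t,\quad E_2=\int(D\varphi)^2p_t,\quad E_3=\int|\nabla D\varphi|^2p_t .
\]
We prove
\begin{equation}\label{eq:energy}
\int_0^1\big(E_1+E_2/\omega+E_3/\omega^2\big)\,dt\le15\,v .
\end{equation}
Since $D\varphi=\langle\theta,a\rangle$, summing over an orthonormal basis then gives the theorem.

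\paragraph{Step 1: two identities.}
Let $F=\log(p_t/\gamma)$, so that $\nabla F=tV$. The continuity equation reads $\partial_tF=-\dv V-t|V|^2+x\cdot V$. Taking the gradient, and using that $H$ is symmetric, gives $t\partial_tV=-\Delta V-2tHV+Hx$. Therefore
\[
ta=-\Delta V-H\nabla\log p_t,\qquad\text{and so}\qquad tD\varphi=-\dv_{p_t}\nabla\varphi .
\]
Consequently, for every smooth $f$ whose derivatives grow polynomially,
\begin{equation}\label{eq:W1}
t\int(D\varphi)f\,p_t=\int\nabla\varphi\cdot\nabla f\,p_t .
\end{equation}
Differentiate \eqref{eq:W1} in $t$, using the rules $\frac d{dt}\int f\,p_t=\int(Df)\,p_t$ and $D\nabla f=\nabla Df-H\nabla f$. The two terms containing $Df$ cancel by \eqref{eq:W1}, and we are left with
\begin{equation}\label{eq:W2}
\int(D\varphi+tD^2\varphi)f\,p_t=\int(\nabla D\varphi-2H\nabla\varphi)\cdot\nabla f\,p_t .
\end{equation}

\paragraph{Step 2: the energy $E_1$.}
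By \eqref{eq:post}, the mean of $\varphi$ is constant in $t$ and $E_0\le v$. Taking $f=\varphi$ in \eqref{eq:W1} gives $E_0'=2E_1/t$.

Next, $\nabla\varphi(x)=t\sigma_t^{-2}\Cov_{\nu_{t,x}}(y,\langle\theta,g(y)\rangle)$. Cauchy--Schwarz and Assumption~\ref{a:cov} give $|\nabla\varphi|^2\le t^2\omega\Var_{\nu_{t,x}}\langle\theta,g\rangle$. Together these facts yield
\begin{equation}\label{eq:E1}
\int_0^1E_1\,dt\le v/2,\qquad E_1\le t^2\omega v .
\end{equation}

\paragraph{Step 3: the energy $E_2$.}
Using \eqref{eq:W1} with $f=D\varphi$, and then \eqref{eq:H},
\[
E_1'=2\int\nabla\varphi\cdot(\nabla D\varphi-H\nabla\varphi)\,p_t\ge2tE_2-2t\omega E_1 .
\]
Divide by $t\omega$ and integrate by parts over $[s,T]\subset(0,1)$. The boundary term at $s$ is nonpositive. Since $K\ge1$, we have $0\le\omega'\le2t\omega^2$. Thus \eqref{eq:E1} gives
\[
2\int_s^T\frac{E_2}\omega\le\frac{E_1(T)}{T\omega(T)}+\int_s^TE_1\Big(\frac1{t^2\omega}+\frac{\omega'}{t\omega^2}+2\Big)\le v+v+4\cdot\frac v2 .
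\]
Hence $\int_0^1E_2/\omega\le2v$.

\paragraph{Step 4: the energy $E_3$.}
Taking $f=D\varphi$ in \eqref{eq:W2},
\[
(t^2E_2)'=2t\Big(E_3-2\int H\nabla\varphi\cdot\nabla D\varphi\,p_t\Big)\ge t\,(E_3-4\omega^2E_1).
\]
Divide by $t\omega^2$ and integrate by parts as before, using $\omega\ge1$:
\[
\int_s^T\frac{E_3}{\omega^2}\le\frac{E_2(T)}{\omega(T)^2}+\int_s^TE_2\Big(\frac1{\omega^2}+\frac{2t\omega'}{\omega^3}\Big)+4\int_s^TE_1
\le\frac{E_2(T)}{\omega(T)^2}+10v+2v .
\]
The function $E_2/\omega$ is integrable near $1$, while $\omega$ is not. So $\liminf_{T\to1}E_2(T)/\omega(T)^2=0$, and $\int_0^1E_3/\omega^2\le12v$. Adding the three bounds proves \eqref{eq:energy}.\qed

\subsection{Proof of Proposition~\ref{p:quad}}\label{s:quad}
Keep the notation of Appendix~\ref{s:energy}. Put $\bar K=K+M$, so that $\omega\le\bar K/(1-t)$. Let
\[
\psi(t)=\varphi_t(X_t),\qquad J_n=[t_n,t_{n+1}],\qquad\rho_n=\int_{J_n}(\psi(t)-\psi(t_n))\,dt .
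\]
It suffices to prove, for every range of consecutive indices, that
\begin{equation}\label{eq:rho}
\Big\|\sum_n\rho_n\Big\|_2\le c\bar Kh\sqrt v .
\end{equation}
Indeed, for general $C$ we apply \eqref{eq:rho} in the coordinates $x'$, with $\theta$ running over the columns of $C^{1/2}$. The corresponding values of $v$ add up to $\I$.

We split the range into three groups of consecutive indices.

\paragraph{Group 1: $t_{n+1}>1-\bar Kh$.}
There are at most $2\bar K$ such indices. The variable $\psi(t)$ has constant mean and variance at most $v$, so each $\|\rho_n\|_2\le2h\sqrt v$.

\paragraph{Group 2: the other indices with $t_n<\frac12$.}
Here $t_{n+1}\le1-h$, so $J_n\subset[0,\frac34]$ and $\omega\le4\bar K$. Since $\rho_n=\int_{J_n}(t_{n+1}-t)\psi'\,dt$, this group contributes at most $h\int_0^{3/4}\sqrt{E_2}\le ch\sqrt{\bar Kv}$.

\paragraph{Group 3: $J_n\subset[\frac12,1-\bar Kh]$.}
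Let $\chi(t)=\frac12(t-t_n)(t_{n+1}-t)$. Then
\[
\rho_n=\frac h2\big(\psi(t_{n+1})-\psi(t_n)\big)+\zeta_n,\qquad
\zeta_n=\int_{J_n}\chi'\psi'\,dt=-\int_{J_n}\chi\psi''\,dt .
\]
The first terms telescope, and their sum has norm at most $h\sqrt v$.

On $J_n$ we have $\|H\|\le1/h$. So the flow map $\Phi_{t\to s}$ is $e$-Lipschitz for all $s,t\in J_n$. For $t\in J_n$ we can write $\zeta_n=f_t(X_t)$, where
\[
f_t=\int_{J_n}\chi'(s)\,(D\varphi)_s\circ\Phi_{t\to s}\,ds,\qquad\|\nabla f_t(X_t)\|_2\le\frac{eh}2\int_{J_n}\sqrt{E_3}.
\]
Apply \eqref{eq:W2} at time $t\ge\frac12$ with $f=f_t$:
\[
|\E[\psi''(t)\zeta_n]|\le2\sqrt{E_2}\,\|\zeta_n\|_2+2\big(\sqrt{E_3}+2\omega\sqrt{E_1}\big)\|\nabla f_t(X_t)\|_2 .
\]
Multiplying by $\chi\le h^2/8$ and integrating gives
\[
\|\zeta_n\|_2^2\le ch^2\|\zeta_n\|_2\int_{J_n}\sqrt{E_2}+ch^3\Big(\int_{J_n}\big(\sqrt{E_3}+\omega\sqrt{E_1}\big)\Big)^2 .
\]
Solving this quadratic inequality, and using $h\le1\le\omega$, we get
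\[
\|\zeta_n\|_2\le ch^{3/2}\int_{J_n}\omega\,\big(E_1+E_2/\omega+E_3/\omega^2\big)^{1/2}dt .
\]
Finally $\int_0^{1-\bar Kh}\omega^2\le\bar K/h$. Cauchy--Schwarz and \eqref{eq:energy} give $\sum_n\|\zeta_n\|_2\le ch\sqrt{\bar Kv}$, which proves \eqref{eq:rho}.\qed

\subsection{Proof of Theorem~\ref{t:general}}\label{s:general}
Here $C$ is general. Fix $i\le j$, and put $\widehat X_n=X_{t_i}+h\sum_{k=i}^{n-1}V_{t_k}(X_{t_k})$ for $n\ge i$. Then $\|\widehat X_n-X_{t_n}\|_2\le\varrho$, and
\[
\|\widehat X_{n+1}-\widetilde T_n(\widehat X_n)\|_2=h\|V_{t_n}(X_{t_n})-\widetilde V_n(\widehat X_n)\|_2\le h(\epsilon+\beta_n\varrho).
\]
Iterating this estimate gives
\begin{align}
\big\|X_{t_j}-\widetilde T_{j-1}\circ\dots\circ\widetilde T_i(X_{t_i})\big\|_2
&\le\varrho+\sum_{n=i}^{j-1}h(\epsilon+\beta_n\varrho)\prod_{k=n+1}^{j-1}\Lip(\widetilde T_k)\label{eq:stab1}\\
&\le\exp\Big(h\sum_{n=i}^{j-1}\beta_n\Big)(\varrho+\epsilon).\label{eq:stab2}
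\end{align}
The last step uses $\Lip(\widetilde T_k)\le1+h\beta_k$ and the identity $1+\sum_nh\beta_n\prod_{k>n}(1+h\beta_k)=\prod_n(1+h\beta_n)$. Take $i=0$ and $j=N$, and apply Proposition~\ref{p:quad}.\qed

\subsection{Proof of Proposition~\ref{p:tail}}\label{s:tail}
Assumption~\ref{a:fisher} holds because $\nu$ has Gaussian decay and $\nabla\log\nu$ grows at most linearly.

Fix $(t,x)$ and write $\sigma=\sigma_t$. The potential of $\nu^\circ_{t,x}$ has Hessian between $\alpha I$ and $\alpha'I$, where
\[
\alpha=\kappa^{-1}+t^2/\sigma^2\ge\frac1{\kappa\sigma^2},\qquad\alpha'=\kappa+t^2/\sigma^2 .
\]
By Proposition~\ref{r:KMP}, there are $S\sim\nu_{t,x}$ and $S^\circ\sim\nu^\circ_{t,x}$ with $|S-S^\circ|\le L/\alpha$. In any unit direction, the standard deviation of $S^\circ$ is at most $\alpha^{-1/2}$, and that of $S$ differs from it by at most $L/\alpha$. With $\lambda=\alpha^{-1/2}+L/\alpha$ we obtain
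\[
\|\Sigma_t\|\le\lambda^2\le2\kappa\sigma^2+2\kappa^2L^2\sigma^4=\sigma^4\omega,
\]
which is Assumption~\ref{a:cov}. The same coupling gives
\begin{equation}\label{eq:diff}
|m_t-m_t^\circ|\le\kappa L\sigma^2,\qquad\|\Sigma_t-\Sigma_t^\circ\|\le2\kappa^{3/2}L\sigma^3+\kappa^2L^2\sigma^4 .
\end{equation}

\paragraph{Part (i).}
Proposition~\ref{r:BL} and \eqref{eq:post} give
\begin{equation}\label{eq:H0}
-\frac{t(\kappa-1)}{\kappa\sigma^2+t^2}\,I\preceq H_t^\circ\preceq\frac{t(\kappa-1)}{\sigma^2+\kappa t^2}\,I=\frac{s'(t)}{s(t)}\,I,\qquad s(t):=\sqrt{1+(\kappa-1)t^2}.
\end{equation}
In particular $\|H_t^\circ\|\le\kappa$. The other two bounds follow from \eqref{eq:flow}, \eqref{eq:post} and \eqref{eq:diff}.

\paragraph{Part (ii).}
Let bars denote centering. Then $\bar S=\bar S^\circ+\Delta$ with $|\Delta|\le2L/\alpha$. For a symmetric matrix $G$ with $|G|_\HS=1$, differentiating \eqref{eq:post} gives
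\[
\langle\partial_zH_t,G\rangle=t^2\sigma^{-6}\Cov\big(\langle z,\bar S\rangle,\langle G\bar S,\bar S\rangle\big).
\]
We have $\E|G\bar S^\circ|^2\le1/\alpha$. By Proposition~\ref{r:BL}, the standard deviation of $\langle G\bar S^\circ,\bar S^\circ\rangle$ is therefore at most $2/\alpha$. Expanding the quadratic form, that of $\langle G\bar S,\bar S\rangle$ is at most
\[
2/\alpha+4L\alpha^{-3/2}+4L^2/\alpha^2\le4\lambda^2 .
\]
Hence $|\partial_zH_t|_\HS\le4\sigma^{-6}\lambda^3|z|\le4\omega^{3/2}|z|$.

\paragraph{Part (iii).}
For the flow maps, use \eqref{eq:H0} and Gr\"onwall's inequality, with $s(1)/s(0)=\sqrt\kappa$.

The eigenvalues of $I+hH^\circ_{t_n}$ are at least $1-ht_n/\sigma_{t_n}^2\ge\frac12$, by \eqref{eq:post} and $h\le1-t_n$. They are at most $1+hs'(t_n)/s(t_n)$, which is at most $s(t_{n+1})/s(t_n)$ because $s$ is convex. The product of these ratios telescopes.\qed

\subsection{Proof of Proposition~\ref{p:hel}}\label{s:hel}
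Put $\Lambda=\omega(t_m)$. Fix $n<m$, and for $t\in J_n$ write $\tau=t-t_n$. Since $h\Lambda\le\frac12$, the map $T^t=\mathrm{id}+\tau V_{t_n}$ is a diffeomorphism. Its velocity field is $w_t=V_{t_n}\circ(T^t)^{-1}$, which satisfies $\partial_tw+(\nabla w)w=0$.

Let $P=(I+\tau H_{t_n})^{-1}$, so that $\|P\|\le2$. With right-hand sides evaluated at $(T^t)^{-1}(y)$,
\[
\nabla w(y)=H_{t_n}P,\qquad\partial_z\nabla w(y)=P\,(\partial_{Pz}H_{t_n})\,P .
\]
Thus $\|\nabla w\|\le2\Lambda$, and Proposition~\ref{p:tail}(ii) gives $|\partial_z\nabla w|_\HS\le32\Lambda^{3/2}|z|$.

\paragraph{Step 1: the error field.}
The field $b=w-V$ vanishes identically at $t=t_n$, and
\[
Db=-(\nabla w)b-a,\qquad D\nabla b=-\partial_b\nabla w-\nabla w\,\nabla b-\nabla b\,H-\nabla a .
\]
Apply Gr\"onwall's inequality along the exact trajectory, first to $|b|$ and then to $|\nabla b|_\HS$. Since $h\Lambda\le\frac12$ and $h\Lambda^{3/2}\le\sqrt\Lambda$, we obtain for $t\in J_n$
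\[
\sqrt\Lambda\,\|b_t(X_t)\|_2+\|\nabla b_t(X_t)\|_2\le c\,A_n,\qquad
A_n:=\int_{J_n}\big(\sqrt\Lambda\,\|a_s(X_s)\|_2+\|\nabla a_s(X_s)\|_2\big)ds .
\]
Two integrations by parts and \eqref{eq:H} then give
\begin{equation}\label{eq:div}
\int(\dv_{p_t}b)^2p_t=\int\big(\Tr[(\nabla b)^2]-\langle b,\nabla^2\log p_t\,b\rangle\big)p_t\le c\,A_n^2 .
\end{equation}

\paragraph{Step 2: one Euler step.}
Let $r_t=(p_t\circ T^t)\det\nabla T^t$ be the pullback of $p_t$. By the continuity equation, $\partial_t\log r_t=(\dv_{p_t}b)\circ T^t$. Hence $\int(\partial_t\sqrt{r_t})^2$ is one quarter of the left side of \eqref{eq:div}. A change of variables and Minkowski's inequality give
\begin{equation}\label{eq:onestep}
\big\|\sqrt{p_{t_{n+1}}}-\sqrt{(T_n)_\#p_{t_n}}\big\|_{L^2(dx)}=\big\|\sqrt{r_{t_{n+1}}}-\sqrt{r_{t_n}}\big\|_{L^2(dx)}\le chA_n .
\end{equation}

\paragraph{Step 3: summation.}
Since $T_n$ is a diffeomorphism, the ratio $(T_n)_\#p_{t_n}/q_{n+1}$ at $Y_{n+1}$ equals $\xi_n^2$. So the left side of \eqref{eq:onestep} is exactly $\|\xi_{n+1}-\xi_n\|_2$. We have $\xi_0=1$, and $\omega\le\Lambda$ on $[0,t_m]$. Cauchy--Schwarz and Theorem~\ref{t:energy} now yield
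\[
\Big\|\max_{n\le m}|\xi_n-1|\Big\|_2\le ch\sum_{n<m}A_n\le ch\Lambda\sqrt\I .
\]
The first inequality of the proposition holds because its left side equals $\|\xi_m-1\|_2$.\qed

\subsection{Proof of Theorem~\ref{t:main1}}\label{s:main1}
The error bound follows from Theorem~\ref{t:general} and Proposition~\ref{p:tail}. It remains to estimate $\I$ for general $C$.

In the coordinates $x'$ we have $g=g^\circ+\nabla u$, where $g^\circ(y)=y-\nabla U(y)$ is $\kappa$-Lipschitz. By Proposition~\ref{r:KMP}, $\nu$ and $\nu^\circ$ can be coupled there within distance $\kappa L$. Multiplying by $C^{1/2}$ gives
\begin{equation}\label{eq:II}
|\sqrt\I-\sqrt{\I^\circ}|\le(1+\kappa^2)\|C\|^{1/2}L .
\end{equation}
Proposition~\ref{r:BL} gives $\Var_{\nu^\circ}\langle\theta,g^\circ\rangle\le\kappa^3|\theta|^2$. Summing over the columns $\theta$ of $C^{1/2}$ yields $\I^\circ\le\kappa^3\Tr C$, which proves the first bound.

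For a Gaussian tail, work in the original coordinates and put $G=(A-C)A^{-1/2}$. Then
\[
X+C\nabla\log\nu(X)=GA^{-1/2}X+C\nabla u(X).
\]
By Proposition~\ref{r:KMP}, $A^{-1/2}X$ can be coupled with a standard Gaussian within distance $\sqrt\kappa L$. Also $G=C^{1/2}(C^{-1/2}A^{1/2}-C^{1/2}A^{-1/2})$, so $\|G\|\le2\sqrt\kappa\|C\|^{1/2}$. Together with $|C\nabla u|\le\|C\|^{1/2}L$, this proves \eqref{eq:IG}.\qed

\subsection{Proof of Theorem~\ref{t:main2}}\label{s:main2}
We regard $X_t,X_t^\circ,Y_n,Y_n^\circ$ and $\widetilde Y_n$ as functions of one initial point with law $\gamma$. Note that $\ell\ge2$ and $K+M\le\ell^2$. Since $1/\sigma_t$ is increasing and at most $(1-t)^{-1/2}$, Assumption~\ref{a:size} gives
\begin{equation}\label{eq:Btail}
h\sum_{n=i}^{N-1}\beta_n\le\ell^2(1-t_i)+2\ell\sqrt{1-t_i}.
\end{equation}
In particular $B\le2\ell^2$.

\paragraph{Step 1: comparison with the reference flow.}
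The fields $V$ and $\widetilde V$ differ from $V^\circ$ by at most $2\ell$. By \eqref{eq:H0} and Proposition~\ref{p:tail}(iii), for every initial point,
\begin{equation}\label{eq:near}
|X_t-X_t^\circ|+|Y_n-Y_n^\circ|+|\widetilde Y_n-Y_n^\circ|\lesssim\ell .
\end{equation}
Now apply \eqref{eq:stab1} to the target $\nu^\circ$. There $\epsilon=0$ and $\beta_n\le\kappa$, and all products of Lipschitz constants are at most $\sqrt\kappa$. Proposition~\ref{p:quad} and \eqref{eq:II} give
\begin{equation}\label{eq:ref}
\|X_{t_n}^\circ-Y_n^\circ\|_2\lesssim h\sqrt{\I^\circ}\lesssim\eta+\ell .
\end{equation}
It follows that $\W_2(\nu,\widetilde Q)\lesssim\ell+\eta$.

Put $\delta=3c_1\kappa\ell^2\eta$. If $\delta\ge\frac12$, then $1\lesssim\ell^2\eta$, and the last bound implies both claims. Assume from now on that $\delta<\frac12$.

Let $t_m$ be the largest grid point not exceeding $1-\ell^{-2}$. Then $\omega(t_m)\le3\kappa\ell^2$. Since $h\le\eta$, we have $h\omega(t_m)\le\frac12$ and $1-t_m\le2\ell^{-2}$. Write $p=p_{t_m}$ and $q=q_m$. Proposition~\ref{p:hel} gives
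\begin{equation}\label{eq:delta}
\|\sqrt p-\sqrt q\|_{L^2(dx)}\le\Big\|\max_{n\le m}|\xi_n-1|\Big\|_2\le\delta .
\end{equation}

\paragraph{Step 2: from Hellinger distance to $\W_1$.}
Let $f$ be $1$-Lipschitz, normalized so that $\E f(X^\circ_{t_m})=0$. The Gaussian Poincar\'e inequality and Proposition~\ref{p:tail}(iii) give $\|f(X_{t_m}^\circ)\|_2\le\sqrt\kappa$. By \eqref{eq:near} and \eqref{eq:ref}, $\|f\|_{L^2(p)}+\|f\|_{L^2(q)}\lesssim\ell$.

Factor $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ in $\int f(p-q)$ and apply Cauchy--Schwarz. Kantorovich duality then gives
\begin{equation}\label{eq:w1}
\W_1(p,q)\lesssim\ell\delta .
\end{equation}

\paragraph{Step 3: from Hellinger distance to $\W_2$.}
By \eqref{eq:delta}, the total variation distance between $p$ and $q$ is at most $\delta$. So there are probability measures $\pi,p',q'$ with
\[
p=(1-\delta)\pi+\delta p',\qquad q=(1-\delta)\pi+\delta q' .
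\]
Let $\gamma'$ have density $(p'/p)\circ X_{t_m}$ with respect to $\gamma$. Then $p'=(X_{t_m})_\#\gamma'$. This density is at most $1/\delta$, so Proposition~\ref{r:T} gives $\W_2(\gamma',\gamma)\le\sqrt{2\log(1/\delta)}$. Using \eqref{eq:near} and the Lipschitz bound on $X_{t_m}^\circ$,
\[
\W_2\big(p',(X_{t_m}^\circ)_\#\gamma\big)\lesssim\ell+\sqrt{\log(1/\delta)} .
\]
The same argument bounds $\W_2(q',(Y_m^\circ)_\#\gamma)$, and \eqref{eq:ref} compares the two reference laws. Leaving the common part $\pi$ in place, we conclude that
\begin{equation}\label{eq:w2}
\W_2(p,q)\le\sqrt\delta\,\W_2(p',q')\lesssim\sqrt\delta\,\big(\ell+\sqrt{\log(1/\delta)}\big).
\end{equation}

\paragraph{Step 4: the learning error.}
Let $\mathcal G$ be the event that $\xi_n\ge\frac12$ for all $n\le m$. By \eqref{eq:delta}, $\mathbb P(\mathcal G^c)\le4\delta^2$. For $n<m$,
\[
\E\big[\mathbf 1_{\mathcal G}|\widetilde V_n-V_{t_n}|^2(Y_n)\big]\le4\,\E\big[\xi_n^2\,|\widetilde V_n-V_{t_n}|^2(Y_n)\big]=4\int|\widetilde V_n-V_{t_n}|^2p_{t_n}\le4\epsilon^2 .
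\]
On $\mathcal G$ we use the pathwise bound $|\widetilde Y_m-Y_m|\le e^Bh\sum_{n<m}|\widetilde V_n-V_{t_n}|(Y_n)$. On $\mathcal G^c$ we use \eqref{eq:near}. This gives
\begin{equation}\label{eq:learn}
\|\widetilde Y_m-Y_m\|_2\lesssim e^B\epsilon+\ell\delta .
\end{equation}

\paragraph{Step 5: the final interval.}
By \eqref{eq:Btail}, $h\sum_{n\ge m}\beta_n\le5$. So $\widetilde T_{N-1}\circ\dots\circ\widetilde T_m$ is $e^5$-Lipschitz. Applying \eqref{eq:stab2} with $i=m$ and $j=N$, we get for $r\in\{1,2\}$
\[
\W_r(\nu,\widetilde Q)\le e^5\big(\W_r(p,q)+\|\widetilde Y_m-Y_m\|_2+\varrho+\epsilon\big).
\]
Here $\varrho\le c\delta$ by Proposition~\ref{p:quad}. For $r=1$, \eqref{eq:w1} and \eqref{eq:learn} give $\W_1(\nu,\widetilde Q)\lesssim\ell\delta+e^B\epsilon$, which is the first claim.

For $r=2$ and $\delta\ge e^{-4\ell^2}$, \eqref{eq:w2} and \eqref{eq:learn} give $\W_2(\nu,\widetilde Q)\lesssim\ell\sqrt\delta+e^B\epsilon$. If instead $\delta<e^{-4\ell^2}$, Theorem~\ref{t:general} gives
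\[
\W_2(\nu,\widetilde Q)\le ce^{2\ell^2}\delta+e^B\epsilon\le c\sqrt\delta+e^B\epsilon .
\]
Since $\sqrt\delta\lesssim\ell\sqrt\eta$, the second claim holds in both cases.\qed

\subsection{Proof of Proposition~\ref{p:lower}}\label{s:lower}
\paragraph{Part (i).}
On the first $k$ coordinates $g(y)=y/2$, and on the others $g=0$. So $\I=k/2$. The flow multiplies the first $k$ coordinates by $s(t)=\sqrt{1+t^2}$. Since $s''\ge2^{-3/2}$ and $s\le\sqrt2$, the $n$th Euler step multiplies them by
\[
1+h\frac{s'(t_n)}{s(t_n)}\le\frac{s(t_{n+1})}{s(t_n)}\Big(1-\frac{h^2}8\Big).
\]
The total factor is at most $\sqrt2e^{-h/8}\le\sqrt2(1-h/16)$. Testing against the norm of the first $k$ coordinates gives $\W_1(\nu,Q)\ge ch\sqrt k$.

\paragraph{Part (ii).}
We show that the Euler method gives too much weight to the heavier mode. Put $b=\frac12\log3$. Then $u(x)=\log\cosh(Lx+b)$, which has the stated derivative bounds, and $V_t(x)=L\tanh(Ltx+b)$.

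In the time $\tau=Lt$, the flow is $z'=\tanh(\tau z+b)$. This equation does not involve $L$, and for all $\tau\ge0$ it carries $\gamma$ to $\frac34\mathcal N(\tau,1)+\frac14\mathcal N(-\tau,1)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $z$ be the solution with $z(0)=\Phi^{-1}(\frac14)\in(-1,0)$.

\emph{The trajectory $z$ is increasing and strictly concave.} The flow preserves quantiles, so
\[
3\Phi(z-\tau)=\Phi(-z-\tau).
\]
This forces $z<0$. Since $\phi/\Phi$ is strictly decreasing, it follows that $3\phi(z-\tau)>\phi(z+\tau)$. Equivalently, $\vartheta:=\tau z+b>0$. Thus $z'=\tanh\vartheta>0$.

Moreover $\vartheta''=2\tanh\vartheta+\tau\vartheta'/\cosh^2\vartheta$, which is positive whenever $\vartheta'\ge0$. If $\vartheta'$ were ever nonnegative, it would stay so. Then $z'$ would be bounded below by a positive constant, contradicting $z<0$. Hence $z''=\vartheta'/\cosh^2\vartheta<0$ on $[0,\infty)$. By compactness, $z''\le-2c_2$ on $[0,1]$.

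\emph{Euler trajectories cross $z$ from below.} The rescaled step is $k=L/N\le1$. With $\tau_n=nk$, the Euler maps $T_n(x)=x+k\tanh(\tau_nx+b)$ are increasing. Concavity gives $T_n(z(\tau_n))\ge z(\tau_{n+1})$, with a gap of at least $c_2k^2$ when $\tau_{n+1}\le1$.

Put $\Delta_n=Y_n-z(\tau_n)$. Once $\Delta_n\ge0$, it stays nonnegative. If $\Delta_n<0$ and $\tau_{n+1}\le1$, then $T_n'\le1+k$ gives
\[
\Delta_{n+1}\ge(1+k)\Delta_n+c_2k^2 .
\]
Let $j=\lfloor1/k\rfloor\ge1/(2k)$, and suppose that $\Delta_0\ge-c_2k/(2e)$. If $\Delta_0,\dots,\Delta_j$ were all negative, we would get $\Delta_j\ge e\Delta_0+c_2k/2\ge0$, a contradiction. So for these initial points $Y_N\ge z(L)>-1$. Consequently
\[
Q\big([-1,\infty)\big)\ge\tfrac34+c_3L/N .
\]
On the other hand, $\nu([-L/2,\infty))\le\frac34+e^{-L^2/8}\le\frac34+1/N$. Every coupling must therefore move mass at least $(c_3L-1)/N$ over a distance at least $L/2-1$. For large $L$ this gives both bounds.\qed

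\subsection{Proof of Corollary~\ref{c:bounded}}\label{s:bounded}
Put $s=1-\delta_0$, and let $\nu$ be the law of $sX'+\sigma_sZ$ with $X'\sim\mu$. Then $\W_2(\mu,\nu)\le\delta_0R+\sqrt{2\delta_0d}\le\epsilon_0/2$.

We have $\nu\propto\exp(-|x|^2/(2\sigma_s^2)+u)$, where $\nabla u$ is $s/\sigma_s^2$ times a posterior mean of $X'$. So Assumption~\ref{a:tail} holds with $\kappa=\sigma_s^{-2}\le1/\delta_0$ and $L=R/\delta_0$.

The velocity of $\nu$ at time $t$ is $s$ times the velocity of $\mu$ at time $st$. Hence the Euler method for $\nu$ on $[0,1]$ is the Euler method for $\mu$ on $[0,s]$. The parameters $\kappa$ and $\ell$ are polynomial in $Rd/\epsilon_0$, and so is $\I$ by Theorem~\ref{t:main1}. Theorem~\ref{t:main2} with $\epsilon=0$ finishes the proof.\qed

\section{Conclusion and future directions}\label{s:conclusion}
Under a convex tail assumption, the Euler error of the F\"ollmer flow depends on the dimension only through the relative Fisher information. With polynomial constants, the optimal rates are $1/N$ in $\W_1$ and $1/\sqrt N$ in $\W_2$. The present argument leaves two questions unanswered.
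\begin{itemize}
\item \emph{Powers of $L$.} In the setting of Proposition~\ref{p:lower}(ii), our upper and lower bounds differ by a factor $L$ in $\W_2$ and $L^2$ in $\W_1$.
\item \emph{Unbounded velocity errors.} Theorem~\ref{t:main2} uses a uniform bound on $\widetilde V-V$, which Theorem~\ref{t:main1} does not need. We do not know whether it can be omitted.
\end{itemize}

\end{document}
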